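# ON THE INVERSE PROBLEM FOR GAUSS-NEWTON FOLIATIONS

Claude

*Autonomous unpublished manuscript*

Key Words: Gauss-Newton method, underdetermined systems, invariant foliations, Hamilton-Jacobi equations, rigidity.

AMS subject classification: 65H10, 37D10, 35F21.

## ABSTRACT

Near a regular solution manifold of $m$ smooth equations in $m+p$ unknowns, the starting points of the Gauss-Newton method that have a common limit form the leaves of a foliation orthogonal to the manifold. We ask which smooth orthogonal foliations arise in this way from some choice of equations. Near a compact arc all of them do. Near a closed curve with $m\ge3$ the only obstruction is the integral of the mean curvature of the leaves along the curve. The same holds for $m=2$ if some leaf is not umbilic on the curve. Near a closed plane curve there are, under a nondegeneracy condition, exactly two obstructions, and an analytic foliation may require a nonanalytic equation. For $p\ge2$ there are local obstructions. We also prove rigidity for $m=1$. Near a compact connected hypersurface other than a round sphere, a generic defining function is determined by its Gauss-Newton foliation up to a constant factor.

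## 1. INTRODUCTION

Let $M\subset\mathbb R^{m+p}$ be a connected $p$-dimensional manifold of regular solutions of an underdetermined system

$$F(v)=0 \tag{1.1}$$

where $F$ is a $C^\infty$ map with values in $\mathbb R^m$. For $v_0$ close to $M$ the Gauss-Newton iteration

$$v_{n+1}=T(v_n)\qquad T(v)=v-F'(v)^+F(v) \tag{1.2}$$

converges quadratically to a point $T_\infty(v_0)\in M$, see [2, 5]. Beyn [3] proved that $T_\infty$ is smooth and that its fibers are the leaves of a foliation which meets $M$ at right angles.

This foliation depends on the equations and not only on $M$. Multiplication of $F$ by a constant invertible matrix leaves $T$ unchanged, but multiplication by a variable one in general does not. So it is natural to ask for a converse of Beyn's theorem. *Given $M$ and a smooth foliation orthogonal to it, are there equations for $M$ which generate this foliation, and does the foliation determine them?* For continuation methods, the first part asks how far the corrector can be steered by rewriting the system.

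Let $\kappa$ be the one-form on $M$ given by the mean curvature vectors of the leaves. In Section 2 we observe that $\kappa$ must be exact. For $p\ge2$ this is a local restriction on the foliation. For curves it only says that $\oint\kappa=0$ if $M$ is closed.

Section 3 treats a single equation. If the one-form

$$\big\langle \nabla_M\|\nabla F\|^{-2},\,d\nu\big\rangle\qquad \nu=\nabla F/\|\nabla F\|$$

is not exact on $M$, then $T_\infty$ determines $F$ near $M$ up to a constant factor. On a compact $M$ which is not a round sphere this is the generic case. Under corresponding nondegeneracy conditions we also decide which foliations occur. For $p\ge2$ there is an explicit local test. For a closed plane curve, $\oint\kappa$ and one further integral must vanish, and this is sufficient. The resulting equation is smooth, but it need not be analytic when the foliation is.

These facts are due to the finite step. The orbits of the continuous Newton flow $\dot v=-F'(v)^+F(v)$ for one equation are the gradient lines of $F$, and these do not change if $F$ is replaced by $F+F^2$, say. Moreover, a foliation around a closed plane curve can consist of such lines only if all nearby orthogonal trajectories close up.

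Section 4 treats solution curves of systems. Near a compact arc every orthogonal foliation occurs, for every $m$. Near a closed curve the condition $\oint\kappa=0$ is necessary and sufficient if $m\ge3$, and also if $m=2$ and some leaf is not umbilic on $M$. In these two cases the equations are far from unique.

The map $T_\infty$ was proposed as a retraction for computations on manifolds by Adler et al. [1]. R. Zhang [10] considered the whole class of orthogonal foliations, showed that each of them yields a second order retraction, and treated the Gauss-Newton foliation as an example. Chen, He and Huang [4] prove smoothness of limit maps for alternating projection methods. Second derivatives of limit maps of gradient flows are used in sampling, see W. Zhang [11], and Proposition 2.2 is a computation of this kind. All these papers pass from an iteration to its limit map. We know of no earlier work on the opposite direction.

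Our existence proofs follow a pattern from normal form theory, cf. Sternberg [9]: a formal solution is constructed and then corrected by a flat term. Other borrowed ideas are credited where they are used.

## 2. THE INVARIANCE EQUATION AND A FIRST OBSTRUCTION

Throughout, smooth means $C^\infty$, and *flat* means vanishing to infinite order. The manifold $M$ is smooth, embedded and connected, and maps are considered in sufficiently small neighborhoods of $M$ or of the part of $M$ in question.

A smooth map $F$ *defines* $M$ if $F=0$ and $\operatorname{rank}F'=m$ on $M$. A *normal retraction* is a smooth map $R$ into $M$ such that, for $x\in M$, we have $R(x)=x$ and $R'(x)$ is the orthogonal projector onto $T_xM$. Normal retractions correspond exactly to smooth foliations orthogonal to $M$, the leaves being the fibers of $R$. We use the following form of [3, Theorems 2.1, 2.2, 3.1].

**Theorem 2.1:** Let $F$ define $M$ and let $x\in M$. Gauss-Newton sequences starting sufficiently close to $x$ stay in any prescribed neighborhood of $x$ and converge. The limit map $T_\infty$ is a normal retraction.

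We say that $F$ *realizes* $R$ if $F$ defines $M$ and $T_\infty=R$. By Theorem 2.1 and the continuity of $R$, the last condition is equivalent to

$$R\big(v-F'(v)^+F(v)\big)=R(v) \tag{2.1}$$

For given $R$ this is a first order partial differential equation for $F$.

For $e\in T_xM$ define a symmetric operator $B_e$ on the normal space at $x$, and a one-form $\kappa$, by

$$\langle B_e\xi,\eta\rangle=-\langle R''(x)(\xi,\eta),e\rangle\qquad \kappa(e)=\operatorname{tr}B_e \tag{2.2}$$

Differentiating $R$ twice along a curve in the leaf through $x$ shows that $B$ is the second fundamental form of this leaf at $x$.

**Proposition 2.2:** Let $F$ realize $R$ and put $N(x)=F'(x)^+$ for $x\in M$. Then on $M$

$$\partial_e(N^TN)=-N^TB_eN\qquad \kappa=d\log\det(F'F'^T) \tag{2.3}$$

**Proof:** Let $\xi=Ny$, $v=x+\xi$ and $\delta=v-T(v)$. Since $N^TN=(F'F'^T)^{-1}$ at $x$ and $F'(x)e=0$, we have

$$\langle\delta,e\rangle=\langle N^TNy,F''(x)(\xi,e)\rangle+O(\|y\|^3)$$

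Differentiation of $F'N=I$ gives $F''(\xi,e)=-F'(\partial_eN)y$, and $NF'$ is the orthogonal projector onto the normal space. Hence $\langle\delta,e\rangle=-\frac12\partial_e\|Ny\|^2+O(\|y\|^3)$. Because $T(v)-x=O(\|y\|^2)$, we obtain up to terms of third order

$$\langle R(T(v))-x,e\rangle=\tfrac12\partial_e\|Ny\|^2\qquad \langle R(v)-x,e\rangle=-\tfrac12\langle B_eNy,Ny\rangle$$

Now (2.1) gives the first formula. The second follows by taking the trace after multiplication by $(N^TN)^{-1}$. ∎

Every one-form occurs as $\kappa$ for some normal retraction. Indeed, for a tangent vector field $h$ the leaves $\xi\mapsto x+\xi+\|\xi\|^2h(x)/(2m)$, with $\xi$ normal at $x$, have $\kappa=\langle h,\cdot\rangle$. So for $p\ge2$ there are normal retractions which cannot be realized even locally.

## 3. A SINGLE EQUATION

Let $m=1$ and let $\nu$ be a unit normal field on $M$. Given $R$, let $t\mapsto\Psi(x,t)$ be the leaf through $x$, parametrized by arclength, with $\Psi(x,0)=x$ and $\Psi_t(x,0)=\nu(x)$. We use $(x,t)$ as coordinates and write $d_x$ for the differential along $M$. Put

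$$b=\langle\Psi_t,d_x\Psi\rangle\qquad k=\Psi_{tt}(x,0)\qquad \lambda=\langle\Psi_{ttt},d_x\Psi\rangle|_{t=0}$$

Since $\|\Psi_t\|=1$, we have $b_t=\langle\Psi_{tt},d_x\Psi\rangle$. Thus at $t=0$

$$b=0\qquad b_t=\langle k,\cdot\rangle=\kappa\qquad b_{tt}=\lambda+\langle k,d\nu\rangle$$

Up to sign, a defining function has the form $F=te^{g}$ with $g$ smooth. For $t\ne0$ let $u=\log|F|$. The step $\delta=v-T(v)$ is characterized by $\nabla u=\delta/\|\delta\|^2$. Therefore (2.1) holds if and only if, for some small $\tau\neq0$,

$$du=\langle\delta,d\Psi\rangle/\|\delta\|^2\qquad\text{with}\qquad \delta=\Psi(x,t)-\Psi(x,t-\tau)$$

The $t$-component of this equation reads

$$\sigma:=1/u_t=\|\delta\|^2/\langle\delta,\Psi_t\rangle=\tau+O(\tau^3)$$

and determines $\tau$ as a smooth function of $(x,t,\sigma)$. By Taylor's formula the other components are

$$\sigma\,d_xu=\frac{\langle\delta,d_x\Psi\rangle}{\langle\delta,\Psi_t\rangle}=b-\tfrac12\sigma b_t+\sigma^2a(x,t,\sigma)$$

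where $a$ is smooth and $a(x,0,0)=\lambda/6$. Consequently $F$ realizes $R$ if and only if $g$ solves the Hamilton-Jacobi system

$$d_xg=H(x,t,g_t)\qquad H(x,t,q)=\frac bt+bq-\frac{b_t}2+\sigma a(x,t,\sigma)\qquad \sigma=\frac t{1+tq} \tag{3.1}$$

The function $H$ is smooth near $t=0$. Expansion gives, with a one-form $h$ on $M$,

$$H=\tfrac12\kappa+t\big(\kappa q+\tfrac16\lambda\big)+t^2(\mu q+h)+O(t^3)\qquad \mu=\tfrac13\lambda+\tfrac12\langle k,d\nu\rangle \tag{3.2}$$

Here $O(t^3)$ stands for $t^3$ times a smooth function of $(x,t,q)$.

Let $\sum g_j(x)t^j$ be the Taylor series of a solution, and put $\rho=e^{2g_0}$, which is $\|\nabla F\|^2$ on $M$. The first two orders of (3.1) are $dg_0=\kappa/2$ and $d(g_1/\rho)=\lambda/(6\rho)$. So a realizable $R$ satisfies

$$\kappa=d\log\rho\ \text{ for some }\rho>0\qquad\text{and}\qquad \lambda/\rho\ \text{ is exact} \tag{3.3}$$

The first condition fixes $\rho$ up to a constant factor and says that $k=\nabla_M\log\rho$. When (3.3) holds we define

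$$\omega=\langle k,d\nu\rangle/\rho=-\langle\nabla_M(1/\rho),d\nu\rangle \tag{3.4}$$

Then $\mu/\rho-\omega/2$ is exact.

**Theorem 3.1:** Let $F$ define the hypersurface $M$, and suppose that the form (3.4) with $\rho=\|\nabla F\|^2$ is not exact. Then every defining function with the same limit map is a constant multiple of $F$ near $M$. If $M$ is compact and not a round sphere, the assumption holds for an open and dense set of defining functions in the $C^\infty$ topology.

**Proof:** Let $w$ be the difference of two solutions of (3.1). By the mean value theorem and (3.2),

$$d_xw=\bar H(x,t)\,w_t\qquad \bar H=t\kappa+t^2\mu+O(t^3)$$

Lift a path $x(s)$ in $M$ by solving $\dot t=-\bar H(\dot x)$. Then $w$ is constant along the lift, and $z=\rho t$ satisfies $\dot z=-z^2\mu(\dot x)/\rho+O(z^3)$.

Choose a loop based at $x_0$ with $\oint\omega\ne0$. Its return map on the leaf through $x_0$ is

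$$z\mapsto z-\tfrac12z^2\oint\omega+O(z^3)$$

Every small $z$ tends to $0$ under forward or under backward iteration of this map. By continuity, $w(x_0,t)=w(x_0,0)$ for small $t$. Lifting paths from $x_0$ to the other points of $M$ shows that $w$ is constant near $M$.

The condition $\oint\omega\ne0$ on a fixed loop is open. The form $\omega$ is linear in $f=1/\rho$, and rescaling $F$ changes $f$ arbitrarily. For density it is therefore enough to find one function $f$ for which $\omega$ is not exact. If $p=1$, write $\nu'=Kx'$ in arclength. Then $\oint\omega=\oint fK'\,ds$, and $K'\not\equiv0$ unless $M$ is a circle. If $p\ge2$, then

$$d\omega(e_1,e_2)=\langle \operatorname{Hess}f\,e_2,d\nu(e_1)\rangle-\langle \operatorname{Hess}f\,e_1,d\nu(e_2)\rangle$$

Unless $M$ is a sphere it has a non-umbilic point. There we choose a Hessian that does not commute with $d\nu$. ∎

For example, let $F=\langle Av,v\rangle-1$ with $A$ positive definite, and put $a_j=\langle A^jv,v\rangle$. Then (3.4) gives $\omega=\frac14a_2^{-3/2}\,d(a_3/a_2)$. This is not closed on $M$ if $A$ has at least three distinct eigenvalues, because $Av$, $A^2v$, $A^3v$ are then independent for almost all $v$. So the quadratic equation of such an ellipsoid can be recovered from its limit map.

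We turn to existence, first for $p\ge2$.

**Theorem 3.2:** Let $p\ge2$, let $R$ satisfy (3.3) near $x_0\in M$, and suppose $d\omega(x_0)\ne0$. Let $Q(x,t)$ be the function constructed from $R$ in the proof. Then $R$ is realizable near $x_0$ if and only if the form $H(x,t,Q)+Q\,dt$ is closed near $(x_0,0)$. In this case the realizations are $\pm te^g$, where $g$ is a primitive of this form.

**Proof:** Apply $d_x$ to (3.1) and use $d_xg_t=H_t+H_qg_{tt}$. This shows that the two-form

$$\mathcal C(x,t,q)=d_xH+H_t\wedge H_q$$

vanishes at $q=g_t$. By (3.2), its coefficients at $t^0$ and $t^1$ are $\frac12d\kappa=0$ and $\frac16\rho\,d(\lambda/\rho)=0$. Its coefficient at $t^2$ is affine in $q$ with slope $d\mu+\mu\wedge\kappa=\frac12\rho\,d\omega$.

Choose a component of $d\omega$ which is nonzero at $x_0$. The same component of $\mathcal C/t^2$ has exactly one zero $q$ at $(x_0,0)$, and the implicit function theorem continues it to a function $Q(x,t)$. Every solution satisfies $g_t=Q$, hence $dg=H(x,t,Q)+Q\,dt$. Conversely, a primitive of this form solves (3.1). ∎

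For plane curves the conditions (3.3) are in general all that is needed.

**Theorem 3.3:** Let $M$ be a closed plane curve. If $R$ is realizable, then

$$\oint\kappa=0\qquad\text{and}\qquad\oint\lambda/\rho=0,\quad\text{where } d\log\rho=\kappa$$

Conversely, if both integrals vanish and $\oint\omega\ne0$, then $R$ is realized by a smooth function, which is unique up to a constant factor.

The following lemma turns formal solutions into true ones. It will be used again in Section 4.

**Lemma 3.4:** Let $X=S^1\times\Theta$ with $\Theta$ a compact manifold without boundary, possibly a point. Let $s$ be the variable in $S^1$ and let $c_0\in\mathbb R$. Suppose that $G(r,x,w,q)$ is smooth for $x\in X$ and small $r\ge0$, $w\in\mathbb R$, $q\in T_x^*X$, and that $e(r,x)=G(r,x,0,0)$ is flat at $r=0$. Then

$$rw_r=\frac{c_0}r\,w_s+G(r,x,w,d_xw) \tag{3.5}$$

has a smooth solution on some $[0,r_1]\times X$ which is flat at $r=0$.

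**Proof:** For $\varepsilon>0$ solve (3.5) for $r\ge\varepsilon$ with $w(\varepsilon,\cdot)=0$. Write $\|\cdot\|_j$ for the norm of $C^j(X)$. By the method of characteristics, a smooth solution exists as long as $\|w(r)\|_2$ stays below a fixed small $\eta$.

Choose finitely many vector fields on $X$ which span its tangent spaces and commute with $\partial_s$. Let $j\ge2$ and let $D$ be a product of at most $j$ of them. Then

$$\Big(r\partial_r-\frac{c_0}r\partial_s-G_q\cdot d_x\Big)Dw=De+\mathcal R\qquad |\mathcal R|\le C_j\|w\|_j$$

To see the bound, note that derivatives of $G-e$ with respect to $x$ alone are $O(|w|+|d_xw|)$. Every other term of $\mathcal R$ is a bounded function times a nonempty product of derivatives of $w$ of orders $j_i\le j$, with $\sum\max(j_i-2,0)\le j-2$. Such a product is bounded by $C\|w\|_j$, by interpolation between $C^2$ and $C^j$.

Integration along characteristics and Gronwall's inequality give, with constants independent of $\varepsilon$,

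$$\|w(r)\|_j\le C_j\int_0^r(r/r')^{C_j}\,\|e(r')\|_j\,\frac{dr'}{r'} \tag{3.6}$$

The right side is $O(r^l)$ for every $l$. Taking $j=2$, we find $r_1>0$ such that for all $\varepsilon<r_1$ the solution exists on $[\varepsilon,r_1]$. By (3.5) and (3.6), each derivative of $w$, including those in $r$, is $O(r^l)$ for every $l$, uniformly in $\varepsilon$. The Arzelà-Ascoli theorem yields the solution as $\varepsilon\to0$. ∎

**Proof (Theorem 3.3):** Necessity is (3.3), and uniqueness is Theorem 3.1. Let $s\in\mathbb R/L\mathbb Z$ be arclength on $M$, and identify one-forms with functions of $s$.

By assumption the equations for $g_0$ and $g_1$ have periodic solutions. For $j\ge2$ the coefficient of $t^j$ in (3.1) gives

$$(\rho^{-j}g_j)'=(j-1)\,\frac\mu\rho\,\rho^{1-j}g_{j-1}+\rho^{-j}h_j \tag{3.7}$$

where $h_j$ depends only on $R$ and $g_1,\dots,g_{j-2}$. The equation for $g_{j-1}$ determines it up to a multiple of $\rho^{j-1}$. Since $\oint\mu/\rho\ne0$, exactly one choice of this multiple makes the integral of the right side of (3.7) vanish. Thus there is a periodic formal solution, and it is unique once $g_0$ is fixed.

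By Borel's lemma there is a smooth $g^*$ which satisfies (3.1) up to a flat error $e$. For $g=g^*+w$ the equation becomes

$$w_s=e+\big(t\kappa+t^2\mu+O(t^3)\big)w_t$$

Let $c\ne0$ be the mean value of $\mu/\rho$. Choose a periodic $\varphi$ with $\varphi'=\mu/\rho-c$ and put $z=\rho t+\varphi\rho^2t^2$. In the coordinates $(s,z)$ the equation reads

$$w_s=e+z^2\big(c+z\,h_*(s,z,w_z)\big)w_z$$

with $h_*$ smooth. With $\eta=(w_s-e)/z^2$, the implicit function theorem gives $w_z=\eta/c+z\eta\,h^*(s,z,\eta)$ with $h^*$ smooth. The substitution $w=z^2\tilde w$ turns this into

$$z\tilde w_z=\frac{\tilde w_s}{cz}-\frac e{cz^3}-2\tilde w+\eta\,h^*(s,z,\eta)\qquad \eta=\tilde w_s-\frac e{z^2}$$

Lemma 3.4 applies with $r=z$ and with $r=-z$. The two flat solutions join smoothly along $M$. ∎

An analytic $F$ has an analytic limit map, since the iteration converges uniformly in a complex neighborhood of each point of $M$. The converse fails.

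**Theorem 3.5:** Let $M$ be an analytic closed plane curve which is not a circle. Then some analytic normal retraction onto $M$ is realized by a smooth function but by no analytic one.

**Proof:** We reduce to a linear problem by using polynomial dependence on a parameter, an idea of Ilyashenko and Pérez-Marco, see [8].

Choose an analytic defining function $F_0=te^{g^0}$ with $\oint\omega\neq0$. Let $T_0$ be its Gauss-Newton map, and use the coordinates $(s,t)$ of its limit map. For an analytic $f=O(t^5)$ let $R_\varepsilon$ map $(s,t)$ to the point of $M$ with parameter $s+\varepsilon f(s,t)$. The forms $\kappa,\lambda,\omega$ do not depend on $\varepsilon$. By Theorem 3.3, $R_\varepsilon$ is realized by a unique $te^{g^\varepsilon}$ with $g_0^\varepsilon=g^0_0$.

The Gauss-Newton step for $te^g$ changes $s$ by

$$\Delta s=-t^2(g_s-\kappa/2)+O(t^3)$$

which is an analytic function of $(s,t,g_s,g_t)$. For $R_\varepsilon$, equation (2.1) reads $\Delta s+\varepsilon(f\circ T-f)=0$. It can be solved in the form $g_s=\mathcal H(s,t,g_t,\varepsilon t^3)$, with $\mathcal H$ analytic and $\mathcal H(s,t,q,0)=H$. So the recursion (3.7) holds with $h_j$ depending also on $\varepsilon$. By induction, $h_j$ and $g^\varepsilon_{j-1}$ are polynomials in $\varepsilon$ of degree at most $j-2$.

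Suppose that $g^\varepsilon$ is analytic for all $\varepsilon\in[0,1]$. By Baire's theorem there is an interval of values $\varepsilon$ on which $\sup_s|g_j^\varepsilon|\le C^j$ for all $j\ge1$. By the degree bound and Bernstein's inequality for the growth of polynomials, $\gamma=\sum_j\partial_\varepsilon g^\varepsilon_j|_{\varepsilon=0}\,t^j$ converges for small complex $t$, uniformly in real $s$. It satisfies

$$\gamma_s-H_q(s,t,g^0_t)\,\gamma_t=\phi\qquad \gamma(s,0)=0 \tag{3.8}$$

where $\phi=(f\circ T_0-f)/\ell$, and $\ell=t^2+O(t^3)$ is $-\partial\Delta s/\partial g_s$ evaluated at $g^0$. Every analytic $\phi=O(t^3)$ arises in this way, from $f=-\sum_{n\ge0}(\ell\phi)\circ T_0^n$. It remains to find $\phi$ for which (3.8) has no convergent solution.

Along the complex characteristics $\dot t=-H_q$, the variable $\zeta=1/z$, with $z$ as in the previous proof, satisfies $\dot\zeta=c+O(1/|\zeta|)$. For all large integers $l$, the characteristic $t_l(s)$ with $\zeta(0)=il$ therefore exists for all real $s$, and $0<|t_l(s)|\le C/(l+|s|)$. Integrating (3.8) along it gives, for all sufficiently large $l$,

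$$I_l(\phi):=\int_{\mathbb R}\phi(s,t_l(s))\,ds=0$$

No $I_l$ vanishes on all $\phi=\chi(s)t^j$ with $j\ge3$ and $\chi$ a real trigonometric polynomial. Otherwise the numbers $\tau_n=t_l(nL)$, $n\in\mathbb Z$, would satisfy $\sum_n\tau_n^j=0$ for all $j\ge3$. Then the meromorphic function $\eta\mapsto\sum_n\tau_n^3/(1-\tau_n\eta)$ would vanish identically, although it has poles.

The $I_l$ are thus nonzero and continuous on the Banach space of real, periodic $\phi=O(t^3)$ with a bounded holomorphic extension to $|\operatorname{Im}s|<1$, $|t|<1$. By Baire's theorem some $\phi$ lies in none of their kernels. For the corresponding $f$, some $g^\varepsilon$ is not analytic, and uniqueness completes the proof. ∎

## 4. SOLUTION CURVES OF SYSTEMS

Let $p=1$ and let $x(s)$ parametrize $M$ by arclength. Write $R(v)=x(S(v))$ and $B(s)=B_{x'(s)}$. Then $\kappa=\operatorname{tr}B\,ds$, and $S''(\xi,\eta)=-\langle B\xi,\eta\rangle$ for normal vectors $\xi,\eta$ at $x(s)$.

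**Theorem 4.1:** Let $R$ be a normal retraction onto a curve $M\subset\mathbb R^{m+1}$.

(i) For every $m\ge1$, $R$ is realizable near every compact arc in $M$.

(ii) Let $M$ be closed. Suppose that $m\ge3$, or that $m=2$ and $B(s)$ is not a multiple of the identity for some $s$. Then $R$ is realizable near $M$ if and only if $\oint\kappa=0$. In this case there are uncountably many realizations, no two of which are related by a constant matrix.

Necessity in (ii) is Proposition 2.2. For the construction we first choose $F'^+$ along $M$, then the higher Taylor coefficients, and finally a flat correction.

Let $\nabla$ denote the normal part of $d/ds$. A *frame* is a smooth family of isomorphisms $N(s)$ from $\mathbb R^m$ onto the normal spaces of $M$ such that

$$\nabla N=\big(\Omega-\tfrac12B\big)N\qquad \Omega(s)\ \text{skew-symmetric} \tag{4.1}$$

This is equivalent to the first equation in (2.3). On an arc we obtain a frame by solving (4.1) with $\Omega=0$. On a closed curve we need a periodic frame with an additional property. Put

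$$A_\alpha(s)=N^{-1}(\nabla N+\alpha BN)$$

**Lemma 4.2:** Under the assumptions of Theorem 4.1(ii), let $\oint\kappa=0$. Then there is a periodic frame such that, for each $\alpha\in\{0,1,\frac12,\frac13,\dots\}$, the matrices $A_\alpha(s)$, $s\in\mathbb R$, have no common eigenvector in $\mathbb C^m$. Moreover, $\Omega(0)$ can be chosen in uncountably many ways.

**Proof:** If $B$ is not everywhere scalar, let $s=0$ be a point where it is not. The normal bundle is orientable, so it has a periodic orthonormal basis, which we take to be parallel near $s=0$. In this basis (4.1) is a matrix equation $N'=(\Omega-\frac12B)N$. Here the skew-symmetric connection matrix, which vanishes near $0$, has been absorbed into $\Omega$.

We first prescribe $\Omega(s)=\Omega_1+s\Omega_2$ near $0$. A common eigenvector of all $A_\alpha(s)$ is also an eigenvector of $A_\alpha'(0)$. Multiplied by $N(0)$, it is a common eigenvector of

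$$C=\Omega_1+(\alpha-\tfrac12)B(0)\qquad D=\Omega_2+(\alpha-\tfrac12)B'(0)-\alpha[\Omega_1,B(0)]$$

By elimination theory, the pairs $(\Omega_1,\Omega_2)$ for which $C$ and $D$ have a common complex eigenvector form an algebraic set. We show that this set is proper.

Let $m\ge3$. No complex line is invariant under all real skew-symmetric matrices. So we can choose a skew $\Omega_1^0$ with simple eigenvalues and a skew $\Omega_2^0$ which preserves none of its eigenlines. Then $(\beta\Omega_1^0,\beta^2\Omega_2^0)$ lies outside the set for large $\beta$.

Let $m=2$. If $\alpha\ne\frac12$, take $\Omega_1=0$ and $\Omega_2$ large. Then $C$ has only real eigenlines and $D$ has none. If $\alpha=\frac12$, take $\Omega_1\ne0$ and $\Omega_2=0$. Then $C$ has no real eigenline, while $D$ is symmetric, traceless and nonzero, so it has only real ones.

Hence almost every pair $(\Omega_1,\Omega_2)$ serves for all our values of $\alpha$. We fix such a pair, and let $O_*$ solve $O_*'=(\Omega_1+s\Omega_2)O_*$, $O_*(0)=I$.

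Now let $L$ be the length of $M$. Consider smooth maps $O:[0,L]\to SO(m)$ with $O=O_*$ near $0$ and $O(s)=O_*(s-L)O(L)$ near $L$. Then $\Omega=O'O^{-1}$ is smooth and periodic and has the prescribed form near $0$. The solution with $N(0)=I$ is $N=O\tilde N$, where

$$\tilde N'=-\tfrac12O^TBO\,\tilde N\qquad \tilde N(0)=I$$

We have to achieve $O(L)\tilde N(L)=I$. The determinant of this matrix is $1$, because $\oint\kappa=0$. If $B$ is everywhere scalar, then $\tilde N(L)=I$, and any $O$ with $O(L)=I$ will do.

Otherwise we use fast oscillations, as in convex integration [6]. Let $B^\circ$ be the traceless part of $B$. The conjugates of $B^\circ(0)$ under $SO(m)$ span the traceless symmetric matrices. So there are $O_1,\dots,O_l\in SO(m)$ such that the $O_i^TB^\circ(s)O_i$ span this space for all $s$ in some interval $J\subset(0,L)$. We enlarge the list so that it is invariant under right multiplication by the signed permutation matrices of determinant $1$. Then $\sum_iO_i^TB^\circ(s)O_i=0$ for all $s$.

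Let $\chi$ be smooth and supported in $J$, with $\int\chi=1$. Let $\Xi$ be skew and $\Sigma$ traceless symmetric, the pair ranging over a small closed ball. There are smooth functions $c_i(s)$, linear in $\Sigma$, with

$$\sum_ic_i=0\qquad -\tfrac12\sum_ic_i\,O_i^TB^\circ O_i=\chi\Sigma$$

Divide $[0,L]$ into $n$ equal intervals. In each of them let $O$ take the values $O_1,\dots,O_l$ in turn, for the positive fractions $1/l+c_i$ of its length, with $c_i$ evaluated at the left end. Join these values to each other and to the prescribed ends, with $O(L)=\exp\Xi$, by smooth transitions of total length at most $1/n$. This can be done continuously in $(\Xi,\Sigma)$.

As $n\to\infty$, the matrices $-\frac12O^TBO$ stay bounded, and their primitives converge uniformly to that of $-\frac{\operatorname{tr}B}{2m}I+\chi\Sigma$. Integration by parts and Gronwall's inequality give

$$O(L)\tilde N(L)\to\exp\Xi\,\exp\Sigma$$

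uniformly in $(\Xi,\Sigma)$. The limit is a local diffeomorphism onto a neighborhood of $I$ in $SL(m)$. By Brouwer's theorem, for large $n$ some $(\Xi,\Sigma)$ gives $O(L)\tilde N(L)=I$. ∎

The higher Taylor coefficients will be found from linear equations of the following type. Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$ in $y\in\mathbb R^m$.

**Lemma 4.3:** Let $j\ge2$, and let $A(s)$ be a smooth matrix function. For every smooth $h(s)\in\mathcal P_{j+1}$ the equation

$$\partial_s\langle V,y\rangle+\langle V,Ay\rangle=h \tag{4.2}$$

has a smooth solution $V(s)\in\mathcal P_j^m$ on any interval. If $A$ and $h$ are periodic and the $A(s)$ have no common complex eigenvector, there is a periodic solution.

**Proof:** For $V=\nabla_y\phi$ with $\phi\in\mathcal P_{j+1}$, (4.2) is the linear ordinary differential equation $(j+1)\phi'+\langle\nabla_y\phi,Ay\rangle=h$. This proves the first claim.

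In the periodic case we give $\mathcal P_j$ and $\mathcal P_{j+1}$ the inner product $f_1(\partial_y)f_2$, for which $\partial/\partial y_i$ is adjoint to multiplication by $y_i$. By the Fredholm alternative for the ordinary differential equation, the range of (4.2) contains the $L^2$-orthogonal complement of a finite-dimensional space of smooth periodic functions. If (4.2) is not always solvable, some nonzero $\psi(s)\in\mathcal P_{j+1}$ in this space is orthogonal to the whole range. Integration by parts gives

$$\nabla_y\psi'=A\,\nabla_y\psi$$

Let $Y(s)=\partial_y^{j+1}\psi(s)$, a symmetric tensor of order at least $3$. Let $U'=AU$, $U(0)=I$, and write $U^{(i)}$ for $U$ acting on the $i$-th index. Then $Y(s)=U(s)^{(1)}Y_0$ with $Y_0=Y(0)\ne0$. The symmetry of $Y(s)$ implies, for $U=U(s)$,

$$U^{(1)}Y_0=U^{(2)}Y_0=U^{(3)}Y_0$$

Let $\mathcal V\ne\{0\}$ be the span of the vectors obtained by contracting $Y_0$ in all indices but the first. The first equality shows $U\mathcal V\subset\mathcal V$. For $U=U(s)$ and $\tilde U=U(\tilde s)$ we obtain

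$$(U\tilde U)^{(1)}Y_0=U^{(1)}\tilde U^{(2)}Y_0=\tilde U^{(2)}U^{(3)}Y_0=\tilde U^{(1)}U^{(3)}Y_0=(\tilde UU)^{(1)}Y_0$$

This is the argument by which the center of a form of higher degree is shown to be commutative, see Harrison [7]. The $U(s)$ thus commute on $\mathcal V$ and have a common complex eigenvector. It is an eigenvector of every $A=U'U^{-1}$, a contradiction. ∎

**Proof (Theorem 4.1):** In case (i) we work on a slightly longer arc, with any frame. In case (ii) we use the frame of Lemma 4.2, and all functions of $s$ are periodic.

*The formal solution.* We look for coordinates $v=\Phi(s,y)$ in which the defining map is $y$. Let $E=\sum y_i\,\partial/\partial y_i$. For this map, $E\Phi$ solves the linearized equation $F'\delta=F$, and $\Phi_s$ spans the kernel of $F'$. The Gauss-Newton step is therefore

$$\delta=E\Phi-\langle E\Phi,\Phi_s\rangle\,\Phi_s/\|\Phi_s\|^2 \tag{4.3}$$

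So (2.1) follows from

$$\langle\Phi_s,E\Phi\rangle=0\qquad S(\Phi)-S(\Phi-E\Phi)=0 \tag{4.4}$$

We solve (4.4) by a formal series

$$\Phi=x(s)+N(s)y+\sum_{j\ge2}(a_jx'+W_j)$$

where $a_j$ and $W_j$ are homogeneous of degree $j$ in $y$, and $W_j$ is normal to $M$. The terms of degree $0$ and $1$ in (4.4) vanish. In degree $2$ the equations are

$$2a_2+\langle\nabla N\,y,Ny\rangle=0\qquad 2a_2-\tfrac12\langle BNy,Ny\rangle=0$$

and they agree by (4.1). In degree $j+1\ge3$ they are

$$\begin{aligned}(j+1)a_{j+1}+j\langle\nabla N\,y,W_j\rangle+\langle W_j',Ny\rangle&=\cdots\\ (j+1)a_{j+1}-\langle BNy,W_j\rangle&=\cdots\end{aligned}$$

The right sides depend only on $N$, on $a_2,\dots,a_j$ and on $W_2,\dots,W_{j-1}$, which are already known. The difference of the two equations is (4.2) for $V=N^TW_j$, with $A=(j-1)A_{1/(j-1)}$. Lemma 4.3 gives $W_j$, and then either equation gives $a_{j+1}$.

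By Borel's lemma we obtain a smooth $\Phi$ which satisfies (4.4) up to flat errors. It is a coordinate system near $y=0$. By (4.3), the defining map $y$ satisfies (2.1) up to a flat error.

*The flat correction.* Write $y=r\theta$ with $\theta\in S^{m-1}$. Put $\xi=N\theta$, and let $\zeta$ be the component of $\nabla\xi$ orthogonal to $\xi$. Define $Z(s,\theta)\in\mathbb R^m$ by

$$NZ=\xi/\|\xi\|^2+\zeta$$

We seek $F$ in the form

$$F=y+r\,w(r,s,\theta)\,Z(s,\theta)$$

with a scalar function $w$ that is flat at $r=0$. Such an $F$ is smooth and defines $M$, and $F'^+=N$ on $M$.

Let $q=rw_r$ and $\mathbf w=(w,w_s,q,d_\theta w)$. The matrix $F_y$ is a smooth function of $(s,\theta,\mathbf w)$ which equals $I$ at $\mathbf w=0$, and $F_s=r(w_sZ+wZ_s)$. Hence

$$\mathcal E=S(v)-S(T(v))$$

is a smooth function of $(r,s,\theta,\mathbf w)$ for small $r\ge0$ and small $\mathbf w$. At $\mathbf w=0$ it is flat in $r$.

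We compute its leading term. From $F_y\theta=\theta+(q+w)Z$ we get

$$\eta:=F_y^{-1}(\theta+wZ)=\theta-qF_y^{-1}Z$$

The step is $\delta=rN\eta+O(r^2)$. It is orthogonal to the kernel of $F'$, which is spanned by

$$\Phi_s-\Phi_yF_y^{-1}F_s=x'+r\big(N'\theta-NF_y^{-1}(w_sZ+wZ_s)\big)+O(r^2)$$

This determines $\langle\delta,x'\rangle$ up to $O(r^3)$. Expanding $S$ at $x(s)$, we find $\mathcal E=r^2\mathcal E_2$ with $\mathcal E_2$ smooth and

$$\mathcal E_2|_{r=0}=\big\langle N\eta,\,NF_y^{-1}(w_sZ+wZ_s)-\nabla\xi\big\rangle-\tfrac12\langle B\xi,\xi\rangle+\tfrac12\langle BN(\theta-\eta),N(\theta-\eta)\rangle$$

At $r=0$, $\mathbf w=0$ this gives

$$\frac{\partial\mathcal E_2}{\partial w_s}=\langle\xi,NZ\rangle=1\qquad \frac{\partial\mathcal E_2}{\partial q}=\langle NZ,\nabla\xi\rangle=\partial_s\log\|\xi\|+\|\zeta\|^2=:\beta(s,\theta)$$

Now replace $r$ by $\tilde r=re^{f(s,\theta)}$. This transforms $\mathbf w$ linearly with smooth coefficients. The derivative of $\mathcal E_2$ with respect to $\tilde rw_{\tilde r}$ becomes $\beta+f_s$. On an arc we choose $f$ so that $\beta+f_s=1$. On a closed curve

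$$\oint\beta\,ds=\oint\|\zeta\|^2\,ds>0\qquad\text{for every }\theta$$

because $\theta$ is not a common eigenvector of the $A_0(s)$. Here we choose a periodic $f$ so that $\beta+f_s$ is the mean value of $\beta(\cdot,\theta)$.

In both cases the implicit function theorem brings $\mathcal E_2=0$ into the form

$$\tilde rw_{\tilde r}=G(\tilde r,s,\theta,w,w_s,d_\theta w)$$

where $G$ is smooth, and is flat in $\tilde r$ when its last three arguments vanish. In case (i) we multiply $G$ by a cutoff function of $s$ which equals $1$ near the given arc, and extend it periodically. Lemma 3.4 with $\Theta=S^{m-1}$ and $c_0=0$ yields a flat solution $w$. The corresponding $F$ satisfies (2.1) and so realizes $R$.

Finally, multiplication of $F$ by a constant invertible matrix does not change $(\nabla N)N^{-1}=\Omega-\frac12B$. Different values of $\Omega(0)$ in Lemma 4.2 therefore give realizations that are not related in this way. ∎

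**Remark 4.4:** a. For closed curves two degenerate cases are not decided here. These are $m=1$ with $\oint\omega=0$, which includes circles, and $m=2$ with all leaves umbilic on $M$. In both cases we have proved only the necessary conditions.

b. For $p\ge2$ and $m\ge2$ we have only the necessary condition (2.3), and we do not know a characterization of the Gauss-Newton foliations.
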